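# Convex Probability Bounds in Probabilistic Constrained Stochastic Programming Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint probabilistic constraint on $r$ inequalities can be approximated by the use of a linear probability bound that involves at most $m$ inequalities at a time. We ask which bounds make the approximate problem convex, and how much accuracy this costs. For probability levels $1/2\le p<1$, a bound with fixed coefficients gives a convex feasible set for every normal right-hand side if and only if its dual set function is nondecreasing and submodular. We determine the best worst-case approximation factor of these bounds to within an additive 1. It is always less than $j_0^2=5.783\ldots$ times the best factor of arbitrary linear bounds of the same order, where $j_0$ is the first positive zero of the Bessel function $J_0$. This constant cannot be reduced.

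## 1 Introduction

We consider the probabilistic constrained problem

$$
\begin{gathered}
\min c^Tx\\
\text{subject to}\\
P(Tx\ge\xi)\ge p,\qquad Ax=b,\qquad x\ge0,
\end{gathered}\tag{1.1}
$$

where $\xi$ is a normally distributed vector with $r\ge2$ components and distribution function $F$. Let $N=\{1,\dots,r\}$ and $q_I(z)=P(\xi_i>z_i,\ i\in I)$. A *linear bound of order $m$* is an inequality

$$
1-F(z)\le U(z)=\sum_{1\le|I|\le m}y_Iq_I(z)\tag{1.2}
$$

with constant coefficients $y_I$ that is valid for all distributions and all $z$. It leads to the approximate problem

$$
\begin{gathered}
\min c^Tx\\
\text{subject to}\\
U(Tx)\le1-p,\qquad Ax=b,\qquad x\ge0.
\end{gathered}\tag{1.3}
$$

Every feasible solution of (1.3) is feasible in (1.1), and (1.3) requires integration in at most $m$ dimensions. The *factor* of the bound is the smallest $\lambda$ such that $U\le\lambda(1-F)$ always holds.

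Prékopa (1998) built approximations of (1.1) on the binomial moment and Boolean bounding schemes, and placed the bound of Hunter (1976) in that framework. He pointed out that the resulting problems are in general not convex, although (1.1) is. This suggests a question: which bounds preserve convexity, and how accurate can they be?

On the side of convexity, Prékopa (1998, 2001) proved that the standardized normal distribution function is concave where all its arguments are at least $\sqrt{r-1}$. The inequality of Ehrhard (1983) gives more. It shows that $\Phi^{-1}(F)$ is concave, where $\Phi$ is the univariate standard normal distribution function, and hence that $F$ is concave on $\{F\ge1/2\}$. For a recent use of this argument see Fogarty (2026). It follows that, for $p\ge1/2$, we obtain convex problems from the *covering bounds*

$$
U(z)=\sum_{|I|\le m}\kappa_I\,P(\xi_i>z_i\text{ for some }i\in I),\qquad \kappa_I\ge0,\quad\sum_{I\ni i}\kappa_I\ge1\ \ (i\in N).\tag{1.4}
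$$

Boole's bound is one of these. The factor of a covering bound is $\sum\kappa_I\ge r/m$.

On the side of accuracy, Linial and Nisan (1990) showed that the best factor, with no convexity requirement, has order of magnitude $r/m^2$ for $m\le\sqrt r$. Larger $m$ were treated by Kahn, Linial and Samorodnitsky (1996) and by Buhrman, Cleve, de Wolf and Zalka (1999). Recent work on the Boolean scheme, such as Boros and Lee (2021) and Kaski, Mannila and Mohapatra (2026), concerns the computation of bounds when the probabilities are given numbers.

We show that the accuracy of Linial and Nisan can be reached by convex bounds, up to the sharp constant $j_0^2$. Section 2 describes the bounds by set functions. Section 3 proves a convexity theorem for submodular functions of the set of violated inequalities. Section 4 characterizes the bounds that are convex for all normal distributions at a given level $p\ge1/2$. Section 5 determines their accuracy, and Section 6 applies the results to (1.1). Throughout, the coefficients $y_I$ are held fixed while $x$ varies. We make no claim about bounds that are re-optimized at every $x$.

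## 2 Bounding Schemes

The Boolean upper bounding problem of order $m$, in the form used by Prékopa (1998, Section 4), is

$$
\begin{gathered}
\max\sum_{\emptyset\ne J\subset N}v_J\\
\text{subject to}\\
\sum_{J\supset I}v_J=q_I,\quad1\le|I|\le m,\qquad v_J\ge0.
\end{gathered}\tag{2.1}
$$

To a dual vector $y$ we assign the set function

$$
f(J)=\sum_{I\subset J,\ 1\le|I|\le m}y_I .
$$

Thus $f(\emptyset)=0$. If $J(z)=\{i\mid\xi_i>z_i\}$ is the set of violated inequalities, then the function $U$ in (1.2) is

$$
U_f(z)=\mathbb E[f(J(z))].\tag{2.2}
$$

Inequality (1.2) holds for all distributions exactly when $f(J)\ge1$ for every $J\ne\emptyset$, that is, when $y$ is dual feasible in (2.1). We then call $f$ *admissible*. Its factor is

$$
\lambda(f)=\max_Jf(J).
$$

The factor does not decrease if only normal distributions are allowed. To see this, take $\xi_1=\dots=\xi_r$, give the $z_i$, $i\in J$, a common value, and let the other $z_i$ tend to infinity. Then $U_f/(1-F)\to f(J)$.

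If $f(J)$ depends only on $|J|$, then $U_f$ is a linear combination of the binomial moments $S_k=\sum_{|I|=k}q_I$.

A set function is *submodular* if

$$
f(J\cup\{i\})+f(J\cup\{j\})\ge f(J)+f(J\cup\{i,j\})\quad\text{for distinct }i,j\notin J.
$$

A nondecreasing submodular function with $f(\emptyset)=0$ is a *polymatroid function*. For any $f$ with $f(\emptyset)=0$ and any $u\in\mathbb R^r_+$ let

$$
\hat f(u)=\int_0^\infty f(\{i\mid u_i>t\})\,dt=\sum_{k=1}^ru_{i_k}\big[f(\{i_1,\dots,i_k\})-f(\{i_1,\dots,i_{k-1}\})\big],\tag{2.3}
$$

where $u_{i_1}\ge\dots\ge u_{i_r}$. The function $\hat f$ is Lipschitz continuous and positively homogeneous, and it agrees with $f$ on incidence vectors.

We use two classical facts.

- If $f$ is a polymatroid function, then $\hat f$ is the maximum of finitely many linear functions with nonnegative coefficients (Edmonds (1970), Lovász (1983)).
- Every normal distribution function is logconcave (see Prékopa (1995)).

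## 3 A Convexity Theorem for the Multivariate Normal Distribution

Let $\varphi=\Phi'$ and $\bar\Phi=1-\Phi$. For $s\ge0$ define

$$
\theta(s)=1-\frac{s\bar\Phi(s)}{\varphi(s)}.
$$

For $s>0$ we have $s\bar\Phi(s)/\varphi(s)=\int_0^\infty e^{-t-t^2/(2s^2)}dt$. Hence $\theta$ is positive and decreasing, with $\theta(0)=1$.

**Theorem 3.1** *Let $f$ be a polymatroid function, let $\xi$ have any normal distribution, and let $s\ge0$. Then $U_f^{\theta(s)}$ is convex on $\{z\mid F(z)\ge\Phi(s)\}$. In particular, $U_f$ is convex on $\{z\mid F(z)\ge1/2\}$.*

The theorem applies, for example, to $\mathbb E[\min(|J(z)|,k)]$ and to the expected rank of $J(z)$ in any matroid. In general these are not nonnegative combinations of probabilities of unions, so Ehrhard's inequality cannot be applied term by term.

Prékopa's concavity proof integrates along rays from the origin, and the Jacobian of the polar coordinates produces the threshold $\sqrt{r-1}$. We also integrate along lines, but choose them so that no Jacobian appears. The lines come from the stochastic localization of Eldan (2013). Steering that process so as to preserve one quantity is a known device; see Klartag (2018) and Kook and Vempala (2025, Section 4.2). We prove the version that we need.

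**Lemma 3.2** *Let $\xi$ be nonsingular normal and let $F(a)\ge\Phi(s)$. Then $\xi$ has the same distribution as $\alpha+\eta\beta$, where $\alpha,\beta$ are random vectors, $\eta$ is an $N(0,1)$ variable independent of $(\alpha,\beta)$, and almost surely*

$$
\alpha_i+s|\beta_i|\le a_i,\qquad i\in N.\tag{3.1}
$$

**Proof:** For a bounded Borel function $h$ and a positive definite matrix $\Sigma$, let $H_h(\mu,\Sigma)$ be the integral of $h$ with respect to $N(\mu,\Sigma)$. This function is smooth. By the heat equation, its derivative with respect to $\Sigma$ in a symmetric direction $B$ is $\frac12\operatorname{tr}(B\nabla_\mu^2H_h)$.

Let $H$ denote $H_h$ when $h$ is the indicator of $\{v\mid v\le a\}$. All components of $\nabla_\mu H$ are negative. Hence the orthogonal projection $\Pi$ onto the hyperplane perpendicular to $\Sigma^{1/2}\nabla_\mu H$ depends smoothly on $(\mu,\Sigma)$. Put $C=\Sigma^{1/2}\Pi$. Starting from the mean and the covariance matrix of $\xi$, solve

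$$
d\mu_t=C_t\,dB_t,\qquad d\Sigma_t=-C_tC_t^T\,dt,\tag{3.2}
$$

where $B_t$ is a standard Brownian motion in $\mathbb R^r$.

Since $0\preceq CC^T\preceq\Sigma$, we have $e^{-t}\Sigma_0\preceq\Sigma_t\preceq\Sigma_0$ as long as the solution exists. The total quadratic variation of $\mu_t$ is at most $\operatorname{tr}\Sigma_0$. Therefore the solution cannot leave the state space in finite time, and $(\mu_t,\Sigma_t)$ converges almost surely to a limit $(\alpha,\Sigma_\infty)$.

The projection $\Pi$ has rank $r-1$, so

$$
-\frac d{dt}\operatorname{tr}\Sigma_t=\operatorname{tr}(\Pi_t\Sigma_t)\ge\operatorname{tr}\Sigma_t-\lambda_{\max}(\Sigma_t)\ge0.
$$

The left-hand side is integrable over $[0,\infty)$. It follows that $\Sigma_\infty$ has rank at most 1. Write $\Sigma_\infty=\beta\beta^T$, taking the first nonzero component of $\beta$, if there is one, positive.

In Itô's formula the drift terms cancel, and $dH_h=(\nabla_\mu H_h)^TC_t\,dB_t$. Thus $H_h(\mu_t,\Sigma_t)$ is a bounded martingale. For bounded continuous $h$ we let $t\to\infty$ and obtain $\mathbb E[h(\xi)]=\mathbb E[h(\alpha+\eta\beta)]$.

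Finally, $C^T\nabla_\mu H=0$, so $H(\mu_t,\Sigma_t)=F(a)\ge\Phi(s)$ for all $t$. Each univariate marginal probability is at least the joint probability. Hence $(\mu_t)_i+s\sqrt{(\Sigma_t)_{ii}}\le a_i$, and (3.1) follows in the limit. $\square$

**Proof of Theorem 3.1:** Write $\theta=\theta(s)$. There are three steps.

(1) Suppose that $\xi$ is nonsingular and $F(a)\ge\Phi(s)$. We show that $U_f^\theta$ is convex on $\{z\mid z\ge a\}$. Take $\alpha,\beta$ from Lemma 3.2 and define

$$
u_i^\pm(z)=\begin{cases}\bar\Phi\big((z_i-\alpha_i)/|\beta_i|\big),&\text{if }\pm\beta_i>0,\\0&\text{otherwise.}\end{cases}
$$

By (3.1), the arguments of $\bar\Phi$ are at least $s$ when $z\ge a$. In particular, $u_i^\pm\le1/2$. Moreover,

$$
(\bar\Phi^\theta)''(t)=\theta\,\bar\Phi(t)^{\theta-2}\varphi(t)^2\,[\theta(s)-\theta(t)]\ge0\qquad\text{for }t\ge s,
$$

so each $(u_i^\pm)^\theta$ is convex on $\{z\ge a\}$.

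We have $\alpha\le z$. Hence, if $\pm\eta>0$, the inequality $\alpha_i+\eta\beta_i>z_i$ holds exactly when $\bar\Phi(|\eta|)<u_i^\pm(z)$. The substitution $t=\bar\Phi(|\eta|)$ on each half-line, together with (2.3), gives

$$
U_f(z)=\mathbb E\big[\hat f(u^+(z))+\hat f(u^-(z))\big].\tag{3.3}
$$

Consider the nonnegative functions whose $\theta$th power is convex. This class is closed under maxima. By Minkowski's inequality in $L^{1/\theta}$ it is also closed under nonnegative linear combinations and expectations. Since $\hat f$ is a maximum of nonnegative linear combinations, the function (3.3) belongs to the class.

(2) For nonsingular $\xi$ the set $\{F>\Phi(s)\}$ is open and convex. Each of its points is interior to an orthant of the kind treated in step (1). Thus $U_f^\theta$ is locally convex, and hence convex, on this set.

(3) Let $\xi$ be any normal vector. Take $z^0,z^1\in\{F\ge\Phi(s)\}$ and a convex combination $z^2$ of them. The function $\delta\mapsto\log F(z^k+\delta\mathbf1)$ is concave and tends to 0 at infinity. Hence $F(z^k+\delta\mathbf1)>\Phi(s)$ for all $\delta>0$. Apart from finitely many $\delta$ we also have $P(\xi_i=z_i^k+\delta)=0$ for all $i,k$.

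For such a $\delta$, add to $\xi$ an independent $N(0,\sigma^2I)$ vector with $\sigma$ small. Step (2) gives the convexity inequality at the points $z^k+\delta\mathbf1$. Let $\sigma\downarrow0$ and then $\delta\downarrow0$. The last limit is justified because, for each outcome, $J(z+\delta\mathbf1)=J(z)$ for all small $\delta>0$. $\square$

The theorem implies that Ehrhard's concavity, above the level $1/2$, passes from the exact probability to every polymatroid bound.

**Corollary 3.3** *If $f$ is an admissible polymatroid function and $\xi$ is nonsingular normal, then $\Phi^{-1}(1-U_f)$ is concave on the convex set $\{U_f<1/2\}$.*

**Proof:** The set lies in $\{F>1/2\}$, so it is convex by Theorem 3.1. On it write $U_f=\bar\Phi(u)$, where $u$ is smooth and positive. If $0\le s<u(z)$, then $F(z)>\Phi(s)$, so $U_f^{\theta(s)}$ is convex near $z$. This means that

$$
U_f\nabla^2U_f\succeq(1-\theta(s))\nabla U_f\nabla U_f^T .
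$$

Letting $s\uparrow u(z)$ we obtain $\nabla^2U_f\succeq u\varphi(u)\nabla u\nabla u^T$. Direct differentiation gives $\nabla^2U_f=u\varphi(u)\nabla u\nabla u^T-\varphi(u)\nabla^2u$. Therefore $\nabla^2u\preceq0$. $\square$

## 4 Convexity of the Approximate Problem

**Theorem 4.1** *Let $f$ be admissible and fix $p$ with $1/2\le p<1$. The following are equivalent.*

*(i) The set $\{z\mid U_f(z)\le1-p\}$ is convex for every normal distribution.*

*(ii) This set is convex whenever the $\xi_i$ are jointly normal, standardized, and have a common correlation $\rho\in[0,1)$.*

*(iii) $f$ is a polymatroid function.*

*For each $0<p<1/2$, (iii) fails to imply (ii), already for $r=2$.*

**Proof:** Put $\varepsilon=1-p$. By admissibility, $\{U_f\le\varepsilon\}\subset\{F\ge1/2\}$, so Theorem 3.1 shows that (iii) implies (i). Clearly (i) implies (ii). We now assume (ii). The function $\bar\Phi$ is applied to vectors componentwise.

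(1) As $\rho\uparrow1$, $U_f(z)$ tends to $\hat f(\bar\Phi(z))$. Consider the closed set

$$
Z=\{z\mid\hat f(\bar\Phi(z))\le\varepsilon\}.
$$

Two points that satisfy this inequality strictly are feasible for all $\rho$ near 1, so the segment between them lies in $Z$. By homogeneity of $\hat f$, such points are dense in $Z$. Hence $Z$ is convex. This step is valid for every $0<\varepsilon<1$.

Since $\hat f(u)\ge\max_iu_i$, the map $\bar\Phi$ takes $Z$ onto $\{u>0\mid\hat f(u)\le\varepsilon\}$.

(2) The closed convex set $Z$ contains a translate of $\mathbb R_+^r$. Therefore $Z+\mathbb R^r_+\subset Z$. Thus $0<u'\le u$ and $\hat f(u)=\varepsilon$ imply $\hat f(u')\le\varepsilon$. By homogeneity and continuity, $\hat f$ is nondecreasing, and so is $f$.

(3) Fix $J$ and distinct $i,j\notin J$, and let

$$
\Delta=f(J\cup\{i\})+f(J\cup\{j\})-f(J)-f(J\cup\{i,j\}).
$$

Take the vector that equals 3 on $J$, 2 on $\{i,j\}$ and 1 elsewhere, and scale it to a vector $u$ with $\hat f(u)=\varepsilon$. Let $d=e_i-e_j$. For small $t>0$, (2.3) gives $\hat f(u\pm td)=\varepsilon+ta_\pm$, where $a_++a_-=2\Delta$. Define $z^\pm\in Z$ by

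$$
\bar\Phi(z^\pm)=\frac{\varepsilon\,(u\pm td)}{\varepsilon+ta_\pm}.
$$

These two points are at distance $O(t)$. Their midpoint $z$ therefore satisfies

$$
\bar\Phi(z)=\tfrac12\bar\Phi(z^+)+\tfrac12\bar\Phi(z^-)+O(t^2)=(1-t\Delta/\varepsilon)u+O(t^2).
$$

Consequently $\hat f(\bar\Phi(z))=\varepsilon-t\Delta+O(t^2)$. Since $z\in Z$, we must have $\Delta\ge0$. This proves (iii).

(4) Now let $p<1/2$, $r=2$ and $0<\kappa<1-2p$. Take the polymatroid function with $f(\{1\})=f(\{2\})=1$ and $f(\{1,2\})=1+\kappa$. In the region $z_1<z_2<0$,

$$
\hat f(\bar\Phi(z))=\bar\Phi(z_1)+\kappa\bar\Phi(z_2).
$$

There this function is strictly concave, has nonzero gradient, and takes the value $1-p$. Hence $Z$ is not convex, and (ii) fails by step (1). $\square$

We call a bound *convex* if its set function is an admissible polymatroid function. The standard higher order bounds fail this test.

For Hunter's bound, $f(J)$ is the number of components of the forest that $J$ induces in the chosen spanning tree. If $r\ge3$, two nonadjacent vertices give the value 2, while $f(N)=1$. So $f$ is not monotone, whichever tree is chosen.

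Consider next the binomial moment problem obtained by aggregating (2.1), with $2\le m<r$. A dual feasible basis gives $f(J)=g(|J|)$, where $g$ is a polynomial of degree at most $m$, $g(0)=0$, and $g=1$ at $m$ points of $N$. If $g$ were nondecreasing and concave on $\{0,\dots,r\}$, it would equal 1 on all of $N$. This is impossible for degree less than $r$. Thus no such basis gives a convex bound.

For $m=2$ the convex bounds have a simple description, in which fractional matchings take the place of Hunter's trees.

**Corollary 4.2** *The bounds*

$$
S_1-\sum_{i<j}w_{ij}q_{\{i,j\}},\qquad w_{ij}=w_{ji}\ge0,\qquad\sum_{j\ne i}w_{ij}\le1\ \ (i\in N),\tag{4.1}
$$

*are convex. Every convex bound of order 2 is everywhere at least as large as one of them.*

**Proof:** The function $f(J)=\sum_{i\in J}a_i-\sum_{\{i,j\}\subset J}w_{ij}$ is an admissible polymatroid function exactly when $w_{ij}\ge0$ and $a_i\ge\max(1,\sum_jw_{ij})$. This proves the first assertion. Given such an $f$, the numbers $w'_{ij}=w_{ij}/\max(a_i,a_j)$ satisfy the conditions in (4.1), and

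$$
\sum_{i<j}(w_{ij}-w'_{ij})q_{\{i,j\}}\le\sum_i\sum_{j\ne i}w_{ij}\Big(1-\frac1{a_i}\Big)q_{\{i\}}\le\sum_i(a_i-1)q_{\{i\}}.
$$

This is the second assertion. $\square$

## 5 The Best Convex Bounds of a Given Order

Let $2\le m<r$ and $\nu=\lfloor m/2\rfloor$. Let $\Lambda(m,r)$ be the smallest factor of a linear bound of order $m$, and $\Lambda^c(m,r)$ the smallest factor of a convex one.

Our constructions all have the same form. Let $w$ be a polynomial of degree at most $m-2$ whose values $w(1),\dots,w(r-1)$ are nonnegative and sum to 1. Put

$$
g(k)=\sum_{l=1}^{r-1}w(l)\min(k,l),\qquad k=0,\dots,r.
$$

This sequence is nondecreasing and concave, with $g(0)=0$ and $g(1)=1$. Hence $f(J)=g(|J|)$ is an admissible polymatroid function. With $\Delta$ now denoting the forward difference, we have $\Delta^2g(k)=-w(k+1)$ for $0\le k\le r-2$. Newton's formula gives

$$
U_f=S_1-\sum_{k=2}^m\Delta^{k-2}w(1)\,S_k,\qquad\lambda(f)=\sum_{l=1}^{r-1}l\,w(l).\tag{5.1}
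$$

So (5.1) is a convex binomial moment bound of order $m$.

The continuous counterpart of minimizing $\lambda(f)$ in (5.1) is a problem of Chebyshev (see Szegő (1975, Section 7.72)):

$$
\tau_m=\min\frac{\int_0^1tW(t)\,dt}{\int_0^1W(t)\,dt},\tag{5.2}
$$

where $W\not\equiv0$ runs over the polynomials of degree at most $m-2$ that are nonnegative on $[0,1]$.

Its solution is as follows. Let $x_1<\dots<x_\nu$ be the zeros of the orthogonal polynomial of degree $\nu$ for the weight $(1-t)^{m-2\nu}$ on $[0,1]$. The Gauss formula with these nodes (for even $m$), or the Radau formula with the additional node 1 (for odd $m$), has positive weights and is exact up to degree $m-1$. Applying it to $(t-x_1)W(t)$ shows that $\tau_m=x_1$, and that the minimum is attained by

$$
W(t)=(1-t)^{m-2\nu}\prod_{k=2}^\nu(t-x_k)^2.\tag{5.3}
$$

Some values are:

| $m$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
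| $\tau_m$ | 0.5 | 0.3333 | 0.2113 | 0.1551 | 0.1127 | 0.0469 |

If $\cos\vartheta_\nu$ is the largest zero of the Legendre polynomial of degree $\nu$, then $\tau_{2\nu}=\sin^2(\vartheta_\nu/2)$. It is known that $\vartheta_\nu<j_0/(\nu+\frac12)$ and $\nu\vartheta_\nu\to j_0$ (Szegő (1975, Section 6.3 and Theorem 8.1.2)). Since $\tau_m$ is nonincreasing in $m$, we obtain

$$
m^2\tau_m<j_0^2,\qquad\lim_{m\to\infty}m^2\tau_m=j_0^2.\tag{5.4}
$$

**Theorem 5.1** *For $2\le m<r$,*

$$
r\tau_m\le\Lambda^c(m,r)\le1+(r-1)\tau_m .
$$

*The upper estimate is achieved by a bound of the form (5.1).*

**Proof:** Let $f$ be admissible and of order $m$. Let $J_t$ contain each element of $N$ independently with probability $t$, and define

$$
G(t)=\mathbb E[f(J_t)]=\sum_Iy_It^{|I|}.\tag{5.5}
$$

This is a polynomial of degree at most $m$, with $G(0)=0$, $G(1)=f(N)$ and $G'(0)=\sum_if(\{i\})\ge r$. Furthermore,

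$$
G'(t)=\sum_i\mathbb E\big[f(J_t\cup\{i\})-f(J_t\setminus\{i\})\big].
$$

If $f$ is a polymatroid function, each bracket is a nonnegative, nonincreasing function of the set $J_t$. This gives the standard fact that $G'$ is nonnegative and nonincreasing on $[0,1]$. We may therefore apply (5.2) to $W=-G''$:

$$
f(N)=G'(1)+\int_0^1tW(t)\,dt\ge\tau_m\Big(G'(1)+\int_0^1W(t)\,dt\Big)=\tau_mG'(0)\ge r\tau_m .
$$

For the upper estimate, normalize (5.3) to have integral 1 and set

$$
w(l)=\int_{(l-1)/(r-1)}^{l/(r-1)}W(t)\,dt .
$$

This is a polynomial in $l$ of degree at most $m-2$, and it satisfies the conditions for (5.1). On the interval of integration we have $l\le1+(r-1)t$. Hence $\sum_l l\,w(l)\le1+(r-1)\tau_m$. $\square$

We can now state the exact price of convexity.

**Theorem 5.2** *For all $2\le m<r$,*

$$
\Lambda^c(m,r)<j_0^2\,\Lambda(m,r).
$$

*If $m\to\infty$ and $r/m^2\to\infty$, then $\Lambda^c(m,r)/\Lambda(m,r)\to j_0^2$.*

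**Proof:** (1) We recall the construction of Linial and Nisan (1990). Let $C_m$ be the Chebyshev polynomial of the first kind, let $x_0=(r+1)/(r-1)$, and put

$$
g(k)=\frac{C_m(x_0)-C_m\big(\frac{r+1-2k}{r-1}\big)}{C_m(x_0)-1}.
$$

Then $g(0)=0$, and $1\le g(k)\le1+2/(C_m(x_0)-1)$ for $k\in N$. Since $C_m(x_0)-1\ge m^2(x_0-1)$, we get

$$
\Lambda(m,r)\le1+(r-1)/m^2.\tag{5.6}
$$

(2) Let $f$ be admissible, of order $m$, with factor $\lambda$. The polynomial (5.5) satisfies

$$
1-e^{-rt}\le1-(1-t)^r\le G(t)\le\lambda,\qquad0\le t\le1.
$$

Differentiate the Lagrange interpolation formula with the nodes $t_k=\sin^2(k\pi/2m)$, $k=0,\dots,m$. As $G(0)=0$, this gives

$$
G'(0)=\sum_{k=1}^m(-1)^{k-1}d_kG(t_k),\qquad d_k=2/t_k\ \ (k<m),\quad d_m=1.
$$

The same formula applied to $(1-C_m(1-2t))/2$ shows that $\sum_{k\text{ odd}}d_k=m^2$. Therefore

$$
r\le G'(0)\le m^2\lambda-d_2(1-e^{-rt_2}).\tag{5.7}
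$$

In particular, $\Lambda(m,r)\ge r/m^2$. Together with (5.4), (5.6) and Theorem 5.1, this proves the limit relation.

(3) Let $u=r/m^2$. By Theorem 5.1 and (5.4), $\Lambda^c<1+j_0^2u$. If $u\le1/2$, this is less than $j_0^2\le j_0^2\Lambda$. If $m=2$, then $\Lambda^c\le(r+1)/2<r\le4\Lambda$.

It remains to treat $m\ge3$ and $u>1/2$. We have $t_2\le\pi^2/m^2$, and $(1-e^{-rt})/t$ is decreasing in $t$. Hence (5.7) yields

$$
\Lambda\ge u+\frac2{\pi^2}\big(1-e^{-\pi^2u}\big)>u+\frac15 .
$$

Since $j_0^2>5$, it follows that $j_0^2\Lambda>1+j_0^2u>\Lambda^c$. $\square$

When $m$ is large compared with $\sqrt r$, the convex bounds become almost exact.

**Theorem 5.3** *Let $2\le m<r$ and $\sigma=\lfloor m/2\rfloor^2/(r-1)$. There is a bound of the form (5.1) whose factor is at most*

$$
1+\frac{\sigma}{2(\sinh\sigma-\sigma)}.
$$

**Proof:** Put $M=r-1$, so that $\nu\le M-1$. All sums over $x$ below run over $\{0,\dots,M-1\}$. Let $\psi_0,\dots,\psi_{M-1}$ be the orthonormal polynomials for the counting measure on this set, with signs chosen so that $\psi_j(0)>0$. Let $\gamma_j$ be the absolute value of the ratio of the leading coefficient of $\psi_{j-1}$ to that of $\psi_j$. The formulas for the discrete Chebyshev polynomials (Szegő (1975, Section 2.8)) give

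$$
\gamma_j^2=\frac{j^2(M^2-j^2)}{4(4j^2-1)},\qquad\psi_j(0)^2=\frac{2j+1}{M+j}D_j=D_j-D_{j+1},\qquad D_j=\prod_{i=1}^j\frac{M-i}{M+i-1}.
$$

For $1\le j\le\nu$ let $Q_j(x)=\sum_{i<j}\psi_i(0)\psi_i(x)$. It has degree $j-1$, and $Q_j(0)=1-D_j$. The Christoffel–Darboux formula reads

$$
xQ_j(x)=\gamma_j\big[\psi_j(0)\psi_{j-1}(x)-\psi_{j-1}(0)\psi_j(x)\big].
$$

It follows that

$$
\sum_xxQ_j(x)Q_l(x)=0\quad(l<j),\qquad\sum_xxQ_j(x)^2=\gamma_j\psi_j(0)\psi_{j-1}(0)=\frac{jD_j}2 .
$$

Now define

$$
Q=\sum_{j=1}^\nu\frac{2(1-D_j)}{jD_j}Q_j,\qquad K=\sum_{j=1}^\nu\frac{2(1-D_j)^2}{jD_j}.
$$

Then $Q(0)=\sum_xxQ(x)^2=K$. In (5.1) take $w(l)$ proportional to $Q(l-1)^2$, which has degree $2\nu-2\le m-2$. We obtain

$$
\lambda(f)-1=\frac{\sum_xxQ(x)^2}{\sum_xQ(x)^2}\le\frac K{Q(0)^2}=\frac1K .
$$

To estimate $K$, note that

$$
D_j=\frac{M-j}M\prod_{i=1}^{j-1}\frac{M-i}{M+i}\le e^{-j^2/M}.
$$

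Hence $(1-D_j)^2/D_j\ge2(\cosh(j^2/M)-1)$. The function $(\cosh(t^2/M)-1)/t$ is increasing, so

$$
K\ge\int_0^\nu\frac4t\Big(\cosh\frac{t^2}M-1\Big)dt=\int_0^\sigma\frac2v(\cosh v-1)\,dv\ge\frac2\sigma(\sinh\sigma-\sigma).\qquad\square
$$

For $0<\delta\le1/3$, then, a convex bound of order $O(\sqrt{r\log(1/\delta)})$ has factor at most $1+\delta$. A covering bound needs order at least $r/(1+\delta)$ for this.

For $2^{-r}\le\delta\le1/3$ our order is optimal up to a constant, even among nonconvex bounds. Indeed, an admissible $f$ with factor $1+\delta$ approximates the Boolean OR function within $\delta$, and this requires degree $\Omega(\sqrt{r\log(1/\delta)})$ by Buhrman, Cleve, de Wolf and Zalka (1999).

## 6 The Use of the Convex Bounds in Probabilistic Constrained Problems

Let $V(p)$ and $V_f(p)$ be the optimum values of (1.1) and (1.3), where $f$ is an admissible polymatroid function with factor $\lambda$. From $1-F\le U_f\le\lambda(1-F)$ we obtain

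$$
V(p)\le V_f(p)\le V\Big(1-\frac{1-p}\lambda\Big).\tag{6.1}
$$

For $p\ge1/2$ the middle term is the value of a convex program. If $\lambda(1-p)\le1/2$, the same bound also gives a convex relaxation of (1.1), whose value satisfies

$$
V\big(1-\lambda(1-p)\big)\le V_f\big(1-\lambda(1-p)\big)\le V(p).\tag{6.2}
$$

Both programs use only marginal distributions of dimension at most $m$. The number of these marginals is $O(r^m)$, so direct evaluation is practical only for small $m$.

The gain over the covering bounds appears already at $m=4$. Take $r=27$ and $w(l)=(21-l)^2/2925$. Then (5.1) becomes

$$
1-F\le S_1-\frac{400S_2-39S_3+2S_4}{2925}.
$$

This bound is convex and has factor 6. Every covering bound of order 4 has factor at least $6.75$, and by Theorem 5.1 no convex bound of order 4 has factor below $5.70$.

We finish with nonlinear constraints. Suppose that the $i$th constraint is $(x,\xi)\in K_i$, where $K_i$ is closed and convex and $\xi$ is normal, of any dimension. Then, for a polymatroid function $f$,

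$$
x\mapsto\mathbb E\big[f(\{i\mid(x,\xi)\notin K_i\})\big]
$$

is convex on the set where all constraints hold jointly with probability at least $1/2$.

To see this, write each $K_i$ as the intersection of a sequence of closed half-spaces and keep the first $L$ of them. The resulting inequalities compare a normal vector with an affine function of $x$. Assign to each set of these inequalities the value of $f$ at the set of indices $i$ represented in it. This is again a polymatroid function, so Theorem 3.1 applies, and we let $L\to\infty$. Thus, for $p\ge1/2$, the bounds (4.1) and (5.1) give convex approximations of these problems too, with the same factors.
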